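\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[Capture of long cycles by predictive control]{Global convergence and capture times in average predictive control of long cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the global behavior of two-term average predictive control as the period $T$ grows. First we consider orientation preserving $C^2$ expanding circle maps whose cycles do not all have the same Lyapunov exponent. The gain is multiplied by a suitable random factor, which may be arbitrarily close to $1$ in probability. If the gain decays like $e^{-sT}$, with $s$ strictly between the extreme exponents of cycles, then for large $T$ every trajectory converges almost surely to a cycle of period dividing $T$. From a uniformly distributed initial point, capture takes at least exponential time with high probability unless $s$ is the exponent $\lambda$ of the absolutely continuous invariant measure. For the gain $e^{-\lambda T}$, the capture time divided by $T$ converges in law to the first zero of the Slepian process. Capture within one period then has limiting probability $1/2+1/\pi$.

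Next we consider the noise-free scheme in $\R^m$, for a $C^2$ map with a compactly supported mixing measure of positive entropy that has one positive exponent and all others negative. We show that one of $O(T)$ prescribed gains gives exponential convergence to a $T$-cycle, on a set of initial points whose measure is bounded below independently of $T$.
\end{abstract}

\maketitle

\section{Introduction}

A chaotic attractor typically contains unstable cycles of arbitrarily large period. Since the work of Ott, Grebogi and Yorke \cite{OGY} it has been known that small corrections can hold a trajectory on such a cycle. If the cycle is not known in advance, the feedback has two tasks. It must make the cycle stable, and it must bring the trajectory to it in a reasonable time.

Feedback laws for unknown cycles use either past states \cite{Pyr} or predicted future states \cite{UY,Pol}. The average predictive control of Dmitrishin, Iacob and Stokolos \cite{DIS} is of the second kind. Its authors computed the multipliers of the controlled system, which settles the first task. They also found cycles of period $101$ for many standard maps, in the planar case just by doubling one scalar parameter until a cycle appeared. They expressed surprise at the efficiency of this search and named the small basins of long cycles as the main difficulty. They suggested that mixing should carry a trajectory into such a basin.

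Less is known about the second task. Global stabilization has been proved for fixed points of classes of one-dimensional maps \cite{LF}. Braverman, Kelly and Rodkina \cite{BKR,BR} studied predictive control with noisy gains, including cycles of a fixed period, and we borrow from them the idea of putting noise into the gain. The local rate of convergence is studied in \cite{BKT}. Large basins for a related method were observed numerically in \cite{SD}. The closest work is that of Ayers et al.\ \cite{ADR}, who proved boundedness results for the controlled tent map. They raise the question of the measure of the basins, and leave open the global behavior for the logistic, H\'enon and other maps. We know of no earlier theorem that gives the capture time of predictive control for large periods, or a basin estimate that is uniform in the period.

We prove results of both kinds. Theorem~\ref{main} concerns expanding circle maps and a randomly perturbed gain. It gives almost sure convergence from every initial point, shows that the gain must match the Lyapunov exponent for capture to be fast, and finds the limit law of the capture time when it does. The mechanism is as follows. A control of exponentially small size $\eps$ acts on the $T$-step forecast with the effective gain $\eps(f^T)'(x)$. The logarithm of this number is a moving sum along the trajectory, and it wanders on the scale $\sqrt T$. We show that capture occurs almost as soon as the sum reaches zero. Thus no multiplier has to be known: the trajectory finds a cycle whose multiplier fits the gain.

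Theorem~\ref{general} concerns the scheme of \cite{DIS} without noise, in any dimension, for mixing hyperbolic measures of positive entropy with one unstable direction. It justifies a geometric search over gains of both signs. In particular, doubling works for logistic and H\'enon maps at sets of parameters of positive measure.

\section{Problem statement}

Write $f^k$ for the $k$-th iterate of $f$. Along with the system
\begin{equation}\label{free}
x_{n+1}=f(x_n)
\end{equation}
we consider the two-term average predictive control of \cite{DIS},
\begin{equation}\label{apc}
x_{n+1}=f\Big(\frac{\theta}{1+\theta}\,x_n+\frac1{1+\theta}\,f^T(x_n)\Big).
\end{equation}
We call $1/(1+\theta)$ the gain. A $T$-cycle is an orbit of \eqref{free} with least period $T$.

Except in Section~\ref{sec:general}, $f:\R\to\R$ is the lift of a $C^2$ circle map with $1<a\le f'\le b$. After a rotation, $f(0)=0$. Let $\nu$ be its absolutely continuous invariant probability measure, and put
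\[
\lambda=\int\ln f'\,d\nu,\qquad S_n(x)=\ln (f^n)'(x)-n\lambda,\qquad
\sigma^2=\lim_{n\to\infty}\frac1n\int S_n^2\,d\nu .
\]
The exponent of an $n$-cycle with multiplier $\mu$ is $n^{-1}\ln\mu$. Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of these exponents. We assume $\lambda_-<\lambda_+$, which excludes only maps smoothly conjugate to linear ones. Then $\sigma>0$ and $\lambda_-<\lambda<\lambda_+$.

Let $\langle t\rangle\in[-\frac12,\frac12)$ be the representative of $t$ modulo $1$. The \emph{residual} is $d(x)=\langle f^T(x)-x\rangle$. On the circle, \eqref{apc} with the gain $-\eps\xi_n$ reads
\begin{equation}\label{loop}
x_{n+1}=f\big(x_n-\eps\xi_n d(x_n)\big).
\end{equation}
The minus sign appears because all multipliers are positive. We assume that $\eps=\eps_T>0$ satisfies
\[
T^{-1}\ln(1/\eps)\to s\in(\lambda_-,\lambda_+).
\]
The $\xi_n$ are independent of each other and of $x_0$, and their common density $g$ satisfies the following condition.
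\begin{itemize}
\item[(G)] $g$ has compact support and bounded variation, it is bounded away from zero near $0$, $g(-t)\le g(t)$ for $t>0$, and $\EE\ln|1-\xi_0|<-\ln b$.
\end{itemize}
For example, $\xi_n$ may be uniform on $[1-\omega,1+\omega]$ with probability $1-\omega$ and uniform on $[-1,1]$ otherwise, for any sufficiently small $\omega>0$.

Each maximal interval of continuity of $d$ contains exactly one zero of $d$. Let $p(x)$ be the zero in the interval containing $x$. On the circle it is a periodic point. Fix a tolerance $\delta\in(0,\frac12)$ and define the \emph{capture time}
\[
\tau=\min\{n:\ p(x_{j+1})=f(p(x_j))\text{ and }|d(x_j)|\le\delta\text{ for all }j\ge n\}.
\]
From time $\tau$ on, the trajectory and its forecasts follow one cycle. The problem is to decide whether $\tau$ is finite and to find its size.

Throughout, $T$ is large. The letters $c,C$ denote positive constants independent of $T$ and of the state, and $\asymp$ means equality up to such factors. Powers of $T$ used as times are rounded to integers.

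A \emph{cylinder} of order $n$ is an interval $f^{-n}[j,j+1)$ with $j\in\mathbb Z$. We use three classical facts \cite{HK,CMS,GH,HH}.
\begin{itemize}
\item[(F1)] If $y$ is uniform on a cylinder of order $n$ and $k\ge0$, then $f^{n+k}(y)\bmod1$ has a density between $1/C$ and $C$. Its law is within $Ce^{-ck}$ of $\nu$ in total variation.
\item[(F2)] If $y$ is uniform on $[0,1)$, then $\PP(|S_n(y)|>t)\le Ce^{-ct^2/n}$. The process $S_{\lfloor tn\rfloor}(y)/(\sigma\sqrt n)$ converges in law to standard Brownian motion $\mathcal B(t)$.
\item[(F3)] For any open arcs $J,J'$, any $\omega>0$ and all large $n$, there is $y\in J$ with $f^n(y)\bmod 1\in J'$ and $|S_n(y)|<\omega$.
\end{itemize}
Fact (F3) follows from the local limit theorem, whose aperiodicity hypothesis holds here. Indeed, suppose $e^{it\ln f'}=\mathrm{const}\cdot h\circ f/h$ with $t\ne0$ and a continuous unimodular $h$ on the circle. Comparing degrees shows that $h$ has a continuous logarithm. Then $\ln f'$ is cohomologous to a constant, contrary to $\lambda_-<\lambda_+$.

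\section{Comparing the controlled system with the free one}

Define the \emph{effective gain}, the \emph{level} and the \emph{size} of a state by
\[
\kappa(x)=\eps(f^T)'(x),\quad
\ell(x)=T-\min\{j:\eps(f^j)'(x)\ge1\},\quad
V(x)=|\ell(x)|+\ln\frac1{|d(x)|}.
\]
The chain rule gives $|(f^j)''|\le D((f^j)')^2$ with $D$ independent of $j$. Hence
\begin{equation}\label{dist}
\Big|\frac1{(f^j)'(x)}-\frac1{(f^j)'(y)}\Big|\le D|x-y|,\qquad
|S_j(x)-S_j(y)|\le D|f^j(x)-f^j(y)|.
\end{equation}
We have $\ell\ge0$ exactly when $\kappa\ge1$, and $1+|\ell|\asymp1+|\ln\kappa|$. For a positive integer $w$, the inequality $\pm\ell>w$ implies $\kappa^{\pm1}\ge a^w$. By \eqref{dist}, a displacement of size $O(\eps)$ changes $\ell$ by $O(1)$. So does an application of $f$, and therefore so does a step of \eqref{loop}.

Let $J=[z-\eps t,z+\eps t]$ and $\omega>0$. Then
\begin{gather}
\big||d(x)|-|d(z)|\big|\le C\kappa(z)t\qquad(x\in J),\label{lip}\\
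\big|\{x\in J:|d(x)|\le\omega\min(1,\kappa(z)t)\}\big|\le C\omega|J|.\label{small}
\end{gather}
The first bound is trivial if $\kappa(z)t\ge1/(2D)$. Otherwise it follows because $\kappa\le2\kappa(z)$ on $J$, by \eqref{dist}. For the second, $d$ has bounded distortion on each interval of continuity. Those intervals which meet $J$ have total length at most $C(|J|+\eps/\kappa(z))$, again by \eqref{dist}. Using \eqref{lip} when $|d(z)|\ge2C\kappa(z)t$ and \eqref{small} otherwise, we find $c_1\in(0,1)$ such that
\begin{equation}\label{half}
|d|\ge c_1\min\big(1,|d(z)|+\kappa(z)t\big)\quad\text{on at least half of }J.
\end{equation}

If $x_0=x$ and $d(x)\ne0$, then $x_1$ lies within $C\eps|d(x)|$ of $f(x)$. Its density has supremum and variation at most $C/(\eps|d(x)|)$. So \eqref{small} gives
\begin{equation}\label{step}
\PP_x\big(|d(x_1)|\le\omega\min(1,\kappa(x)|d(x)|)\big)\le C\omega .
\end{equation}
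In particular, outside an event of probability $CT^{-3}$, one step increases $\ln(1/|d|)$ by at most $3\ln T+C(1+|\ell|)$.

Next we describe the motion near a cycle. Let $d(x_0)\ne0$, and put
\[
p=p(x_0),\quad \mu=(f^T)'(p),\quad \kappa_*=\eps(\mu-1),\quad r_n=(\mu-1)(x_n-f^n(p)).
\]
Then $\kappa_*\asymp\kappa(x_0)$ and $|r_0|\asymp|d(x_0)|$. By \eqref{dist} there is a small $\delta_0>0$ such that $|r_n|\le\delta_0$ implies $p(x_n)=f^n(p)$, $d(x_n)=r_n(1+O(r_n))$, $|d(x_n)|\le\delta$, and
\begin{equation}\label{rec}
r_{n+1}=r_n\,f'(f^n(p))\Big(1-\kappa_*\xi_n\frac{d(x_n)}{r_n}\Big)e^{O(r_n)}.
\end{equation}
Since $g$ has bounded variation and compact support, the conditional law of $\xi_nd(x_n)/r_n$ is then within $C|r_n|$ of $g$ in total variation. By successive couplings we obtain independent variables $\xi_n^*$ with density $g$ such that a \emph{discrepancy} $\xi_n^*\ne\xi_nd(x_n)/r_n$ has conditional probability at most $C|r_n|$ whenever $|r_n|\le\delta_0$.

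Put $\psi(t)=\EE\ln|1-t\xi_0|$. This function is continuous, with $\psi(0)=0$ and $\psi(\infty)=\infty$. The variables $\ln|1-t\xi_0|-\psi(t)$ have an exponential moment bounded uniformly in $t>0$. For small $t$ they are bounded, and for other $t$ one writes $\ln|1-t\xi_0|=\ln t+\ln|t^{-1}-\xi_0|$. Let
\[
W_n=\sum_{j<n}\big(\ln|1-\kappa_*\xi_j^*|-\psi(\kappa_*)\big),\qquad
Z_n=n\big(\lambda+\psi(\kappa_*)\big)+S_n(p)+W_n .
\]
If $|r_j|\le\delta_0$ and there is no discrepancy for $j<n$, then
\begin{equation}\label{walk}
\ln|r_n|=\ln|r_0|+Z_n+O\Big(\sum_{j<n}|r_j|\Big).
\end{equation}

Fix $\pi_0\in(0,\frac12)$, on which constants may now depend. Call a state $x$ \emph{safe} if $\PP_x(\tau=0)\ge1-\pi_0$.

\begin{lemma}\label{trap}
There is $\delta_1>0$ such that if $|d(x_0)|\le\delta_1$ and $|\ln\kappa(x_0)|\le\delta_1$, then with probability at least $1-\pi_0$ we have $\tau=0$ and $d(x_n)\to0$. In particular, $x_0$ is safe.
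\end{lemma}

\begin{proof}
We may assume $d(x_0)\neq0$. For small $\delta_1$ the number $\kappa_*$ is close to $1$, so $\ln b+\psi(\kappa_*)\le-2c$ by (G). Hence there is $R$, independent of $\delta_1$, such that with probability at least $1-\pi_0/2$ we have $Z_n\le R-cn$ for all $n$. Take $\delta_1e^R$ small. On this event, \eqref{walk} gives inductively $|r_n|\le C\delta_1e^{R-cn}\le\delta_0$ up to the first discrepancy. The probability of a discrepancy at some step where this bound holds is at most $C\delta_1e^R\le\pi_0/2$.
\end{proof}

The next lemma shows that the controlled system can follow a free orbit at a bounded cost per step, even where the residual, and with it the noise, is very small. Choose $c_0>0$ such that $g\ge c$ on $[-2c_0,2c_0]$.

\begin{lemma}\label{density}
Let $d(x_0)\ne0$ and $I=\{z:|z-x_0|\le c_0\eps|d(x_0)|\}$. For every $k\ge1$, the density of $x_k$ is at least $c^k/\eps$ almost everywhere on $f^k(I)$.
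\end{lemma}

\begin{proof}
Take $z_0\in I$, and put $z_j=f^j(z_0)$ and $\Delta_j=|d(z_j)|$. Discarding countably many $z_0$, we assume that all $\Delta_j>0$. Note that $\Delta_{j+1}\le b\Delta_j$.

Say that $x_j$ is \emph{on track} if $|x_j-z_j|\le c_0\eps|d(x_j)|$. Call $j$ \emph{high} if $\kappa(p(z_j))>K$ and \emph{low} otherwise. Here $K$ is a constant so large that $\kappa(z_j)\ge1/(c_0c_1)$ for high $j$. Put $\Phi_j=0$ if $x_j$ is off track. Otherwise put $\Phi_j=1$ for high $j$ and $\Phi_j=1/|d(x_j)|$ for low $j$. We claim that
\[
\EE(\Phi_{j+1}\mid x_j)\ge c\,\Phi_j .
\]
Let $x_j$ be on track and $R=|d(x_j)|$. The conditional density of $x_{j+1}$ is at least $c/(\eps R)$ within $c_0\eps R$ of $z_{j+1}$. Also $\Delta_j\le C(1+\kappa(z_j))R$ by \eqref{lip}.

Suppose $j+1$ is high. By \eqref{half} with $z=z_{j+1}$ and $t=c_0c_1R$, half of $J$ is on track. So $\EE(\Phi_{j+1}\mid x_j)\ge c$, which suffices if $j$ is high. If $j$ is low, then $p(z_{j+1})\ne f(p(z_j))$. This forces $\Delta_j\ge c$, by \eqref{rec} with $\xi_n=0$. Hence $R\ge c$ and $\Phi_j\le C$, and the claim holds again.

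Suppose $j+1$ is low. Then $\kappa(z_j),\kappa(z_{j+1})\le C$, so $\Delta_{j+1}\le CR$. Take $t=c_0c_1\min(R,\Delta_{j+1})\asymp\Delta_{j+1}$. By \eqref{half} and \eqref{lip}, half of $J$ is on track and has $|d|\le C\Delta_{j+1}$. Thus $\EE(\Phi_{j+1}\mid x_j)\ge ct/(R\Delta_{j+1})\ge c/R\ge c\,\Phi_j$. This proves the claim.

Since $\Phi_0\ge1$, the density of $x_k$ at $z_k$ is at least $c\,\EE\Phi_{k-1}/\eps\ge c^k/\eps$.
\end{proof}

\begin{lemma}\label{word}
Let $E$ be a compact subset of $(\lambda_--\lambda,\lambda_+-\lambda)$ and $\omega>0$. For all large $n$, all $y_0,y_1\in\R$ and all $t\in nE$, there is $y$ with
\[
|y-y_0|\le\omega,\qquad|\langle f^n(y)-y_1\rangle|\le\omega,\qquad|S_n(y)-t|\le\omega .
\]
\end{lemma}

\begin{proof}
By (F3) and a finite covering by arcs, the conclusion holds for $t=0$ and some fixed $n=m$, with $\omega/(D+2)$ in place of $\omega$. The $\omega/2$-neighborhood of $y_0$ covers the circle after boundedly many iterations. So it contains points that land on cycles with exponents close to $\lambda_-$ and to $\lambda_+$. For large $n$ it therefore contains, by continuity, a point $y'$ with $S_{n-m}(y')=t$. Apply the case $n=m$ to the points $f^{n-m}(y')$ and $y_1$, and pull the resulting point back by $f^{n-m}$. The conclusion follows from \eqref{dist}.
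\end{proof}

\begin{lemma}\label{steer}
There is $\eta>0$ such that if $C\le k\le T$, $V(x_0)\le\eta k$ and $|S_k(x_0)|\le\eta k$, then $x_k$ is safe with probability at least $e^{-Ck}$.
\end{lemma}

\begin{proof}
Put $j=T+\lceil CV(x_0)\rceil$, with $C$ so large that $f^{-j}$ maps the unit neighborhood of $f^j(x_0)$ into the middle half of the interval $I$ of Lemma~\ref{density}. Put $n=T+k-j$. For small $\eta$ we have $k/2\le n\le k$. Now
\[
\ln\kappa(f^k(z))=A(z)+S_n(f^j(z)),\qquad A(z)=\ln\eps+\ln(f^{j-k})'(f^k(z))+n\lambda .
\]
Here $A(x_0)=\ln(\eps(f^j)'(x_0))-S_k(x_0)-(k-n)\lambda=O(\eta k)$, and $|A(z)-A(x_0)|\le D|f^j(z)-f^j(x_0)|$.

For small $\eta$, Lemma~\ref{word} applies with $y_0=f^j(x_0)$, $y_1=f^k(x_0)$ and $t=-A(x_0)$. It gives a point $z=f^{-j}(y)$ in the middle half of $I$ such that $|d|$ and $|\ln\kappa|$ are at most $\delta_1/2$ at $f^k(z)$. By \eqref{dist}, \eqref{lip} and Lemma~\ref{trap}, all points within $c\eps$ of $f^k(z)$ are safe. They lie in $f^k(I)$, because $a^k|d(x_0)|\ge1$ for $\eta\le\ln a$. Lemma~\ref{density} completes the proof.
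\end{proof}

We now show that, away from level zero, the controlled trajectory follows a statistically typical free orbit. The reasons differ on the two sides. For small $\kappa$ the control barely changes derivatives. For large $\kappa$ the forecast acts as independent noise. We write $\Var h$ for the variation of a function $h$.

\begin{lemma}\label{compare}
There is $c_2>0$ with the following property. Let $w$ be an integer with $C\le w\le T$, let $N\le e^{c_2w}$, and let $H=\min\{n:|\ell(x_n)|\le w\}$.

{\rm(a)} Let $x_0$ have a density $h$ of bounded variation, supported in an interval of length $1$. On an extended probability space there are random points $u^+,u^-$ within $C\eps$ of $x_0$ such that $\pm\ell(x_0)\ge0$ implies
\[
|f^n(u^\pm)-x_n|\le C\eps\qquad(n\le\min(H,N)).
\]
For every Borel subset $E$ of the circle,
\[
\PP(u^\pm\bmod1\in E)\le(1+e^{-c_2w})\|h\|_\infty|E|+e^{-c_2w}(1+\eps\Var h).
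\]

{\rm(b)} Let $d(x_0)\ne0$. Outside an event of probability $e^{-c_2w}$, the inequality $H\le N$ implies $|d(x_H)|\ge e^{-Cw}|d(x_0)|$.
\end{lemma}

\begin{proof}
The level has bounded jumps, so it keeps its sign before time $H$. Note also that $\eps\le a^{-T}\le a^{-w}$.

(a) For each sign we define a modified chain $\tilde x_{n+1}=f(\tilde x_n+O(\eps))$ with $\tilde x_0=x_0$, which uses the rule \eqref{loop} wherever $\pm\ell>w$. We then put $u^\pm=f^{-N}(\tilde x_N)$. Since $f^{-1}$ is a contraction, $|f^n(u^\pm)-\tilde x_n|\le C\eps$ for $n\le N$. It remains to estimate the law of $u^\pm$.

We start with an observation. Suppose $\tilde x_{n+1}=f(G_n(\tilde x_n))$, where the $G_n$ are independent random maps that commute with integer shifts and move points by $O(\eps)$. Suppose the expected image of Lebesgue measure under $G_n$ has density at most $1+\omega$. The logarithm of $(f^{-n})'$ is $D$-Lipschitz by \eqref{dist}. So the expected image under $f^{-n}\circ G_n\circ f^n$ has density at most $(1+\omega)e^{C\eps}$. This map takes $f^{-n}(\tilde x_n)$ to $f^{-n-1}(\tilde x_{n+1})$ and commutes with integer shifts. Therefore the density of $f^{-N}(\tilde x_N)\bmod1$ is at most
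\begin{equation}\label{dom}
(1+\omega)^Ne^{CN\eps}\|h\|_\infty .
\end{equation}

\emph{The minus sign.} Let $\chi(x)=\chi_0(a^{-w}/\kappa(x))$, where $\chi_0$ is $0$ on $[0,\frac12]$, is $1$ on $[1,\infty)$, and is linear in between. Take
\[
G_n(x)=x-\eps\xi_nd(x)\chi(x).
\]
By \eqref{dist}, $|\chi'|\le Ca^{-w}/\eps$. Also $\kappa\le2a^{-w}$ where $\chi\ne0$. Hence $G_n'=1+O(a^{-w})$ between the jumps of $d$.

At a jump $x_*$, the left and right limits of $G_n$ are $x_*\mp\eps\xi_n\chi(x_*)/2$. The interval between them is skipped if $\xi_n>0$, and is covered one extra time if $\xi_n<0$. Since $g(-t)\le g(t)$, a given point is at least as likely to be skipped as to be covered again. So the expected number of preimages of almost every point is at most $1$. Thus \eqref{dom} holds with $\omega=Ca^{-w}$.

\emph{The plus sign.} Let $K(x,y)$ be the law of $f(x-\eps\xi_0\langle y-x\rangle)$. The kernel of \eqref{loop} is $K(x,f^T(x))$. Let $\bar K(x)=\int K(x,y)\,d\nu(y)$. This kernel corresponds to $G_n(x)=x-\eps\xi_n\langle Y_n-x\rangle$, where the $Y_n$ are independent with law $\nu$. Here $G_n'=1+O(\eps)$. A point has at most two preimages, and has two only if it is within $C\eps$ of $Y_n+\frac12$ modulo $1$. So the chain with kernel $\bar K$ satisfies \eqref{dom} with $\omega=C\eps$.

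Put $\iota=a^{-w/6}$. Partition $\R$ into \emph{cells}, namely the maximal cylinders of length at most $\eps\iota^2$. Call a cell \emph{active} if its order is at most $T-w/2$. A cell containing a point with $\ell>w$ has order at most $T-2w/3+C$, so it is active. The modified chain has the kernel $P$ that equals $K(x,f^T(x))$ on active cells and $\bar K(x)$ elsewhere.

Fix a point $x'$ of a cell $Q$. Except for a set of $y$ of measure $O(\iota)$, the number $\langle y-x'\rangle$ is at distance at least $\iota$ from $0$ and $\pm\frac12$. For such $y$, the density of $K(x',y)$ has variation at most $C/(\eps\iota)$. Moreover $\|K(x,y)-K(x',y)\|\le C\iota$ for all $x\in Q$, in the total variation norm. Let $m_Q$ be the uniform law on $Q$. Replacing the first argument of $K$ by $x'$ and applying (F1) to the second, we get
\[
\|m_QP-m_Q\bar K\|\le Ce^{-cw}.
\]
A law with density $h$ is within $\eps\iota^2\Var h$ of a mixture of the laws $m_Q$. By the variation bound above, each $h\bar K^n$ with $n\ge1$ is within $C\iota$ of such a mixture. The identity
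\[
hP^N-h\bar K^N=\sum_{n<N}h\bar K^n(P-\bar K)P^{N-1-n}
\]
now gives $\|hP^N-h\bar K^N\|\le CNe^{-cw}+C\eps\iota^2\Var h$. Together with \eqref{dom}, this proves (a) for small $c_2$.

(b) By \eqref{step}, outside an event of probability $CNa^{-w}$,
\[
|d(x_{n+1})|\ge a^{-w}\min(1,\kappa(x_n)|d(x_n)|)\qquad(n<N).
\]
If $\ell(x_0)>w$, this gives $|d(x_{n+1})|\ge\min(a^{-w},|d(x_n)|)$ for $n<H$, as required.

Let $\ell(x_0)<-w$, and let $\delta_2$ be a small constant. Let $m\le H$ be the least index such that $|d(x_n)|\le\delta_2$ for $m\le n<H$. Apply \eqref{rec} from time $m$. Since $\kappa$ is small, each step up to time $H$ multiplies $|r_n|$ by a factor in $[1,2b]$, and the nearby cycle does not change. Hence $|d(x_H)|\ge c|d(x_m)|$ and $\kappa(x_m)\asymp\kappa(x_H)\ge e^{-Cw}$. If $m=0$ we are done. Otherwise $|d(x_{m-1})|>\delta_2$, and the displayed inequality gives $|d(x_m)|\ge e^{-Cw}$.
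\end{proof}

The terms that leave a moving sum are already determined by the current state. We therefore need a recurrence estimate for a random walk added to a fixed sequence. For a sequence $A=(A_k)$ put
\[
[A]=\sum_{1\le2^i\le\sqrt T}2^{-i/2}|A_{2^i}|.
\]

\begin{lemma}\label{cross}
Let $X_k=S_k(y)$ with $y$ uniform on $[0,1)$, or let $X_k=W_k$ with $\psi(\kappa_*)\le-\lambda/2$. There is $C_0$ such that $\PP([X]>C_0\ln T)\le T^{-3}$.

For each $\rho\in(0,\frac12]$ there is $\beta>0$ with the following property. If $N=T^\rho$ and $A$ is a fixed sequence with $[A]\le2C_0\ln T$, then with probability at least $1-T^{-\beta}$ there is, for each sign, a $k\in[\sqrt N,N]$ with $\pm(X_k+A_k)>\sqrt k$.
\end{lemma}

\begin{proof}
In the first case, replace $S_k$ by its value at the left endpoint of the cylinder of order $k$, and use the filtration by cylinders. This changes $X_k$ and $[X]$ by $O(1)$. In the second case, $\kappa_*$ lies in a fixed compact subset of $(0,\infty)$.

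Put $U_i=2^{-i/2}(X_{2^{i+1}}-X_{2^i})$. Conditionally on the past at time $2^i$, we have $\EE e^{c|U_i|}\le C$. For each $R$ and all large $i$, we also have $\PP(\pm U_i>R)\ge c_R>0$. These bounds follow from (F1) and (F2) in the first case. In the second they follow from the exponential moments and the Berry--Esseen theorem. Since $[X]\le C(|X_1|+\sum_i|U_i|)$ with $O(\ln T)$ terms, the exponential Markov inequality gives the first assertion.

There are at least $\frac12\rho\ln T$ indices $i$ with $\sqrt N\le2^i\le N/2$. Call such an index \emph{favorable} if $|X_{2^i}|+|A_{2^{i+1}}|\le R2^{i/2}$, where $R=16C_0/\rho$. Outside an event of probability $T^{-3}$ we have $[X]+\sqrt2[A]\le4C_0\ln T$, and then at least $\frac14\rho\ln T$ indices are favorable. Whether $i$ is favorable is known at time $2^i$. If it is, the event $\pm U_i>R+2$ has conditional probability at least $c_{R+2}$ and gives the required inequality at $k=2^{i+1}$. So the failure probability is at most $T^{-3}+2(1-c_{R+2})^{\rho\ln T/4}$.
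\end{proof}

\section{Main result}

The stationary Gaussian process $\mathcal B(t+1)-\mathcal B(t)$ is called the Slepian process. The laws of its first passage times
\[
\Theta_\alpha=\inf\{t\ge0:\mathcal B(t+1)-\mathcal B(t)=\alpha\}
\]
were found by Slepian \cite{Sle} and Shepp \cite{She}. These times are finite almost surely, since the values of the process at integer times are independent.

\begin{theorem}\label{main}
Let $f$ be an orientation preserving $C^2$ expanding circle map with $\lambda_-<\lambda_+$. Suppose that {\rm(G)} holds and that $T^{-1}\ln(1/\eps)\to s\in(\lambda_-,\lambda_+)$.

{\rm(a)} For all large $T$ and every $x_0$, almost surely $\tau<\infty$ and the trajectory of \eqref{loop} converges to a cycle of $f$ whose period divides $T$. If $d(x_0)\ne0$, then almost surely $1/C\le\eps(f^T)'\le C$ on that cycle.

{\rm(b)} If $s\ne\lambda$ and $x_0$ is uniformly distributed, then $\PP(\tau\ge e^{cT})\to1$ for some $c>0$.

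{\rm(c)} If $\ln(1/\eps)=\lambda T+\alpha\sigma\sqrt T+o(\sqrt T)$ with $\alpha\in\R$, and $x_0$ is uniformly distributed, then
\[
\lim_{T\to\infty}\PP(\tau\le tT)=\PP(\Theta_\alpha\le t)\qquad(t>0).
\]
With probability tending to $1$, the limit cycle has least period $T$.
\end{theorem}

\begin{proof}[Proof of {\rm(a)}]
Apply Lemma~\ref{word} with $n=T$, $y_0=y_1$ and $t=\ln(1/\eps)-\lambda T$. It shows that the conditions of Lemma~\ref{trap} hold on some arc. Fix $T$ and $\omega>0$, and take $k$ with $a^kc_0\eps\omega\ge1$. If $|d(x)|\ge\omega$, then the interval $f^k(I)$ of Lemma~\ref{density} covers the circle. So $\PP_x(d(x_n)\to0)$ is bounded below, uniformly over such $x$.

By L\'evy's zero-one law, $\PP(d(x_j)\to0\mid x_0,\dots,x_n)$ tends to zero almost surely on the event $\limsup|d(x_n)|>\omega$. This event is therefore null. Thus $d(x_n)\to0$ almost surely. It follows that $x_n-p(x_n)\to0$ and $x_{n+1}-f(x_n)\to0$. The zeros of $d$ are uniformly separated, so $p(x_{n+1})=f(p(x_n))$ for all large $n$.

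If $d(x_0)\ne0$, then almost surely $d(x_n)\ne0$ for all $n$. Consider a cycle with $\kappa_*\notin[1/C,C]$, where $C$ is large. By \eqref{rec} and the limits of $\psi$ at $0$ and $\infty$, the increments of $\ln|r_n|$ near this cycle have conditional mean at least $\frac12\ln a$ and bounded conditional variance. By the strong law for martingales, convergence to this cycle has probability zero.
\end{proof}

Part (a) gives $|\ell(x_\tau)|\le C$. For uniform $x_0$, the time $H$ of Lemma~\ref{compare} therefore satisfies
\begin{equation}\label{lower}
H\le\tau\quad\text{almost surely}
\end{equation}
whenever $w$ exceeds a fixed constant.

\subsection{Case $s\ne\lambda$}

Apply Lemma~\ref{compare} with $h=1_{[0,1)}$, $w=\lfloor c'T\rfloor$ and $N=\lfloor e^{c''T}\rfloor$. If $H\le N$, then $|\ln\kappa(f^n(u^\pm))|\le Cw$ for some $n\le N$ and some sign. For small $c'$ this implies $|S_T(f^n(u^\pm))|\ge|s-\lambda|T/2$. By (F1) and (F2), the set of such points has measure at most $CNe^{-cT}$. For small $c''$ we get $\PP(H\le N)\to0$. Now \eqref{lower} proves Theorem~\ref{main}(b).

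\subsection{Case $s=\lambda$}

We must show that capture follows quickly once the level is near zero. One obstacle is that the trajectory may linger near a cycle that is only marginally stable. Call $x$ \emph{tame} if
\[
[S(y)]\le2C_0\ln T\ \text{ for }y=x,\ f(x),\ p(x),\qquad
|S_j(p(x))|\le\sqrt j\,\ln^2T\ \text{ for }j\le T,
\]
where $S(y)$ is the sequence $(S_j(y))$. By periodicity, $|S_j(p(x))|\le(\sqrt j+j/\sqrt T)\ln^2T$ then holds for all $j$.

\begin{lemma}\label{linger}
Let $\rho\in(0,\frac14]$ and $N=T^\rho$. There is $\beta>0$ with the following property. If $x_0$ is tame and $\ln(1/|d(x_0)|)\le N^{1/5}$, then with probability at least $1-T^{-\beta}$ some $x_n$ with $n\le N^2$ is safe or has $|d(x_n)|\ge N^{-4}$.
\end{lemma}

\begin{proof}
Let $\zeta=\min\{n:|r_n|>N^{-3}\}$. A discrepancy before time $\min(\zeta,N^2)$ has probability at most $C/N$. If none occurs, then $\ln|r_n|=\ln|r_0|+Z_n+O(1)$ for $n\le\min(\zeta,N^2)$. Put $\chi=\lambda+\psi(\kappa_*)$.

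Suppose $\chi\ge-\frac12N^{-1/2}$. If $\chi\ge\lambda/2$, Chebyshev's inequality gives $Z_N\ge\lambda N/4$ with probability at least $1-C/N$. Otherwise apply Lemma~\ref{cross} with $A=S(p)$. With probability at least $1-T^{-\beta}$ it gives $k\in[\sqrt N,N]$ with
\[
Z_k\ge\sqrt k-\tfrac12kN^{-1/2}\ge\tfrac12N^{1/4}.
\]
In both cases $\zeta\le N$, outside the exceptional events.

Suppose $\chi<-\frac12N^{-1/2}$. For $n\ge N^2$, tameness gives $|S_n(p)|\le\frac18nN^{-1/2}$. Also $\PP(W_n>\frac18nN^{-1/2})\le e^{-cn/N}$. So, outside an event of probability $C/N$, we have $Z_n\le-\frac14nN^{-1/2}$ for all $n\ge N^2$. If $\zeta>N^2$, then \eqref{walk} gives inductively $|r_n|\le C\exp(-\frac14nN^{-1/2})$ for these $n$, up to the first discrepancy. Summing the probabilities of discrepancies, we obtain $\PP(N^2<\zeta<\infty)\le C/N$. If $\zeta>N^2$ and $x_{N^2}$ is not safe, then $\zeta<\infty$ has conditional probability at least $\pi_0$. So this situation has probability at most $C/(\pi_0N)$.

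It remains to consider the event $\zeta\le N^2$. If $\zeta=0$ or $|r_\zeta|\le\delta_0$, then $|d(x_\zeta)|\ge cN^{-3}$. Otherwise \eqref{rec} forces $\kappa(x_{\zeta-1})|d(x_{\zeta-1})|\ge c$. Apply \eqref{step} with $\omega=N^{-3}$ to each of the first $N^2$ steps. Outside an event of probability $C/N$, we again get $|d(x_\zeta)|\ge cN^{-3}$.
\end{proof}

\begin{lemma}\label{return}
There is $C_2$ such that for every $\rho\in(0,\frac1{200}]$ the following holds with some $\beta(\rho)>0$. Suppose $V(x_0)\le T^\rho$ and all states attainable within $T^{51\rho}$ steps are tame. Then with probability at least $1-T^{-\beta(\rho)}$ some $x_n$ with $n\le T^{51\rho}$ is safe or has $V(x_n)\le C_2\rho\ln T$.
\end{lemma}

\begin{proof}
Let $\beta_0$ be the exponent given by Lemma~\ref{cross} for $N=T^{50\rho}$, and put $\gamma=\min(\rho,\beta_0/2)$. Apply Lemma~\ref{linger} first with exponent $5\rho$ and then with exponent $\gamma/4$. Outside an event of polynomially small probability, within $2T^{10\rho}$ steps we reach a safe state or a state $x$ with
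\[
|d(x)|\ge T^{-\gamma},\qquad|\ell(x)|\le CT^{10\rho}.
\]
Restart from this $x$, and put $y=f(x)$ and $w=\lceil51\rho\ln T/c_2\rceil$. The next state lies within $C\eps$ of $y$, and its density satisfies $\|h\|_\infty+\Var h\le CT^\gamma/\eps$. Apply Lemma~\ref{compare}(a) to it with $N=T^{50\rho}$.

If $|\ell|>w$ during the following $N$ steps, then $\ln\kappa(f^n(u))$ keeps one sign for $n\le N$, where $u$ is one of $u^\pm$. Put $j=T-\ell(y)$. For $u$ within $C\eps$ of $y$ and $n\le N$,
\[
\ln\kappa(f^n(u))=\ln\kappa(u)+S_n(f^T(u))-S_n(u)=S_n(f^j(u))-S_n(y)+O(T^{10\rho}).
\]
The cylinders of order $j$ that contain such points $u$ have total length at most $C\eps$, by \eqref{dist}. Apply (F1) and Lemma~\ref{cross}, with $A=-S(y)$, on each of them. Since $T^{10\rho}=o(N^{1/4})$, the points with no sign change have measure at most $C\eps T^{-\beta_0}$.

So the level enters $[-w,w]$, outside an event of probability $CT^{\gamma-\beta_0}+CT^{\gamma-51\rho}$. By Lemma~\ref{compare}(b), outside a further event of probability $T^{-51\rho}$, the size at entry is at most $Cw+\gamma\ln T\le C_2\rho\ln T$.
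\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}{\rm(c)}]
Apply Lemma~\ref{compare} with $h=1_{[0,1)}$, $w=\lceil\ln^2T\rceil$ and $N=T^{3/2}$. The laws of $u^\pm\bmod1$ are within $o(1)$ of the uniform law in total variation.

\emph{Step 1: the law of $H$.} By (F2), each of the processes $\ln\kappa(f^{\lfloor tT\rfloor}(u^\pm))/(\sigma\sqrt T)$ converges in law to
\[
X(t)=\mathcal B(t+1)-\mathcal B(t)-\alpha .
\]
Fix $t>0$ and let $m^\pm=\min_{n\le tT}\big(\pm\ln\kappa(f^n(u^\pm))\big)$. Lemma~\ref{compare}(a) gives
\[
\{m^\pm>Cw\}\subset\{\pm\ell(x_n)>w\text{ for all }n\le tT\}\subset\{m^\pm\ge0\}.
\]
On $[0,t]$, the process $X$ is the sum of the normal variable $\mathcal B(t+1)/(t+1)$ and an independent process. So the laws of its minimum and maximum have no atoms. Hence
\[
\PP(H>tT)\to\PP\big(\min_{[0,t]}X>0\big)+\PP\big(\max_{[0,t]}X<0\big)=\PP(\Theta_\alpha>t).
\]
The limit is continuous in $t$, since $\PP(X(t)=0)=0$. In particular, $H\le N$ with probability tending to $1$. By Lemma~\ref{compare}(b), also $V(x_H)\le C\ln^2T$ with probability tending to $1$. In view of \eqref{lower}, the limit law follows once we prove that $\PP(\tau>H+\sqrt T)\to0$.

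\emph{Step 2: two scales.} Put $\rho_1=1/200$ and $\beta_1=\min(\beta(\rho_1),1/10)$. For a small $\rho_2>0$ put
\[
M=T^{52\rho_2},\qquad k=\lceil C_3\rho_2\ln T\rceil .
\]
By (F2) we can choose $C_3$, independently of $\rho_2$, such that $\eta k\ge C_2\rho_2\ln T$ and the set $\{|S_k|>\eta k/4\}$ has measure at most $M^{-2}$. Then fix $\rho_2$ so small that $M^3\le T^{\rho_1}$ and the probability in Lemma~\ref{steer} is at least $T^{-\beta_1/4}$.

\emph{Step 3: regularity at time $H$.} Call $v$ \emph{regular} if the following hold for all $0\le n\le T$ and $1\le j\le T$:
\begin{itemize}
\item[(i)] $[S(f^n(v))]\le C_0\ln T$ and $|S_j(f^n(v))|\le\sqrt j\ln T$;
\item[(ii)] fewer than $\ln^2T$ integers $i\in[n,n+M]$ have $|S_k(f^i(v))|>\eta k/2$;
\item[(iii)] $|\langle f^{n+j}(v)-f^n(v)\rangle|\ge T^{-5}$.
\end{itemize}
Let $u$ be uniform. With probability tending to $1$, all points $f^n(u)$ with $n\le N$ are regular. For (i), use Lemma~\ref{cross}, (F1), (F2) and a union bound. For (iii), bounded distortion gives $|\{y\in[0,1):|\langle f^j(y)-y\rangle|<\omega\}|\le C\omega$. A failure of (ii) gives $m=\lfloor\ln^2T/k\rfloor\ge c\ln T$ bad times at mutual distances at least $k$. The set $\{|S_k|>\eta k/2\}$ is covered by cylinders of order $k$ of total length at most $M^{-2}$. By (F1), the failure probability for one window is therefore at most $(C/M)^m$, which is smaller than every power of $T$.

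Thus, with probability tending to $1$, the state $x_H$ lies within $C\eps$ of a regular point $v$. This is a property of $x_H$ alone. By the strong Markov property we may restart from such a state, and we now call it $x_0$.

For every realization of the noise, $|f^{-n}(x_n)-v|\le C\eps$. Since $|\ell(v)|\le w+C$, it follows from \eqref{dist} that
\begin{equation}\label{shadow}
|f^j(y)-f^{n+j}(v)|\le a^{-\sqrt T},\qquad|S_j(y)-S_j(f^n(v))|\le1
\end{equation}
for $y\in\{x_n,p(x_n)\}$, $n\le\sqrt T+1$ and $j\le T-3\sqrt T$. The last $3\sqrt T$ terms of $S_T$ contribute $O(\sqrt T)$. So all states attainable within $\sqrt T$ steps are tame.

\emph{Step 4: repeated attempts.} We proceed in rounds until a safe state is reached. Each round starts with $V\le T^{\rho_1}$ and has two stages.

In the first stage, apply Lemma~\ref{return} with $\rho_1$. Outside an event of probability $T^{-\beta_1}$, we reach a safe state or a state with $V\le C_2\rho_1\ln T$.

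The second stage lasts $M+k$ steps. Make one step and apply Lemma~\ref{return} with $\rho_2$, and do this $\lceil\ln^2T\rceil$ times. By \eqref{step}, each single step keeps $V\le C\ln T$ outside an event of probability $CT^{-3}$. So with probability at least $1/2$, within $M$ steps we reach a safe state or find at least $\ln^2T$ distinct times with $V\le\eta k$. By (ii) and \eqref{shadow}, at one of these times $|S_k(x_n)|\le\eta k$ as well. Apply Lemma~\ref{steer} at the first time of the stage at which both inequalities hold. Thus the second stage reaches a safe state with conditional probability at least $\frac12T^{-\beta_1/4}$.

Whether or not these attempts succeed, $|\ell|\le CM$ throughout the second stage. By \eqref{step}, it ends with $V\le CM^2\le T^{\rho_1}$ outside an event of probability $1/T$. So the next round can start.

Run $T^{\beta_1/2}$ rounds. They take at most $2T^{51/200+1/20}<\sqrt T$ steps. The probability that no safe state is reached is at most
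\[
2T^{-\beta_1/2}+\big(1-\tfrac12T^{-\beta_1/4}\big)^{T^{\beta_1/2}}\to0 .
\]
In the original time, this gives $\limsup\PP(\tau>H+\sqrt T)\le\pi_0$. Neither $\tau$ nor $H$ depends on $\pi_0$, which was arbitrary. The limit law follows.

Finally, if capture occurs within $\sqrt T$ steps after $H$, then \eqref{shadow} and (iii) show that the limit cycle has no period $j\le T/2$. Its least period is therefore $T$.
\end{proof}

\subsection{The general case}\label{sec:general}

We return to the scheme \eqref{apc} in $\R^m$, with no noise. The map need not be invertible or uniformly hyperbolic. Instead of using one gain, we search through a geometric sequence of gains, as proposed in \cite{DIS}.

\begin{theorem}\label{general}
Let $U\subset\R^m$ be open and let $f:U\to\R^m$ be $C^2$. Let $\nu$ be a mixing invariant probability measure of positive entropy, with compact support in $U$. Suppose that its largest Lyapunov exponent $\lambda$ is positive and simple, and that all the others are negative or $-\infty$. Let $q>1$ satisfy $e^\lambda(q-1)<q+1$.

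Then there are $c,C,\gamma>0$ and, for every large $T$, an open set $\Omega_T$ with $\nu(\Omega_T)\ge c$ and the following property. For each $x_0\in\Omega_T$ there are a parameter $\theta=\pm q^k$ with integer $1\le k\le CT$ and a $T$-cycle $(p_n^*)$ of $f$ such that the trajectory of \eqref{apc} satisfies
\[
|x_n-p_n^*|+|f^T(x_n)-x_n|\le e^{-\gamma n}\qquad(n\ge0).
\]
\end{theorem}

Running all these parameters for $\lceil\gamma^{-1}\ln(1/\omega)\rceil$ steps costs $O(T^2\ln(1/\omega))$ evaluations of $f$ and no derivatives. For $x_0\in\Omega_T$, one of the runs ends within $\omega$ of a $T$-cycle. Doubling, that is $q=2$, is admissible when $\lambda<\ln3$.

The proof starts from close returns to a Pesin set, as in Katok's closing lemma \cite{Kat}. That lemma gives a nearby cycle. The new point is that the scalar iteration \eqref{apc} converges to the cycle, from a return distance and at a rate that do not depend on $T$.

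\begin{proof}
Choose $\gamma>0$ such that all exponents exceed $3\gamma$ in modulus and $e^{\lambda+\gamma}(q-1)/(q+1)<e^{-2\gamma}$. Let $(\hat f,\hat\nu)$ be the natural extension, and let $x$ denote the projection of $\hat x$.

We use the Oseledets--Pesin reduction \cite{BP}; for singular derivatives, the splitting and the tempered bounds are given by \cite{FLQ,DF}. It provides measurable invertible matrices $L(\hat x)$ and a finite measurable function $K$ such that, almost everywhere,
\begin{gather*}
\|L(\hat x)\|\le1,\qquad\|L(\hat f^j\hat x)^{-1}\|\le K(\hat x)e^{\gamma|j|/2}\quad(j\in\mathbb Z),\\
A(\hat x):=L(\hat f\hat x)^{-1}f'(x)L(\hat x)=\operatorname{diag}(a(\hat x),A^s(\hat x)).
\end{gather*}
Here $a$ is a scalar with $e^{2\gamma}\le|a|\le e^{\lambda+\gamma}$, and $\|A^s\|\le e^{-2\gamma}$.

Fix $K_0$ with $\hat\nu(K\le K_0)>0$. Let $\delta>0$ be small; the constants $C$ below do not depend on it. Choose a set $\Gamma\subset\{K\le K_0\}$ of positive measure on which $x$ and $L$ vary by less than $\delta$. By mixing, $\hat\nu(\Gamma\cap\hat f^{-T}\Gamma)\to\hat\nu(\Gamma)^2$.

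Take $\hat x\in\Gamma\cap\hat f^{-T}\Gamma$. For $0\le j<T$, let $p_j=f^j(x)$, and let $L_j,A_j,a_j$ be the values at $\hat f^j\hat x$. Extend these sequences with period $T$. Put
\[
\|v\|_j=|L_j^{-1}v|\ge|v|,\qquad\omega_j=e^{-\gamma\operatorname{dist}(j,T\mathbb Z)}.
\]
Let $B_j$ be the ball of radius $\sqrt\delta\,\omega_j$ about $p_j$. Since $\|L_j^{-1}\|\le K_0\omega_j^{-1/2}$, for $y,y'\in B_j$ we have
\begin{equation}\label{lin}
L_{j+1}^{-1}(f(y)-f(y'))=(A_j+E)L_j^{-1}(y-y'),\qquad\|E\|\le C\sqrt{\delta\omega_j}.
\end{equation}
For $j\equiv-1\pmod T$ this also uses $\|L(\hat f^T\hat x)-L_0\|\le\delta$. The error bounds in \eqref{lin} have sum at most $C\sqrt\delta$ over a period.

Let $\mu=a_0\cdots a_{T-1}$. Choose $\theta=\pm q^k$ such that $-\mu/\theta\in[2/(q+1),2q/(q+1)]$. Then $1\le k\le CT$. Put $\eps=1/(1+\theta)$, and let $\Pi$ be the projection on the first coordinate. For large $T$,
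\begin{equation}\label{contract}
|\eps\mu|\le2,\qquad\|A_j(I+\eps\mu\Pi)\|\le e^{-2\gamma}.
\end{equation}

Let $x_0$ be any point with $|f^t(x_0)-f^t(x)|<\delta\omega_t$ for $0\le t\le T$. These points form an open neighborhood of $x$. Put $d_n=f^T(x_n)-x_n$. For $n\le t\le n+T$, let $X_n(t)=f^{t-n}(x_n)$ be the forecast for time $t$ made at time $n$. We prove by induction on $n$ that
\begin{equation}\label{ind}
\|d_n\|_n\le3K_0\delta e^{-\gamma n},\qquad|X_n(t)-p_t|\le\tfrac12\sqrt\delta\,\omega_t\quad(n\le t\le n+T).
\end{equation}
This holds for $n=0$. Assume it up to time $n$. Put $x'=x_n+\eps d_n$, so that $x_{n+1}=f(x')$, and put $v_i=f^i(x')-f^i(x_n)$. As long as the preceding iterates of $x'$ stay in their balls, \eqref{lin} gives
\begin{equation}\label{revise}
\|v_i\|_{n+i}\le2|\eps\,a_n\cdots a_{n+i-1}|\,\|d_n\|_n\le C\delta e^{-\gamma n-2\gamma(T-i)}\qquad(0\le i\le T).
\end{equation}
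The right side is at most $C\delta\omega_{n+i}$. So $f^i(x')\in B_{n+i}$ for all $i\le T$, by induction on $i$.

Multiplying the matrices in \eqref{lin} over a period gives
\[
L_n^{-1}v_T=\big(\eps\mu\Pi+O(\sqrt\delta+|\eps|)\big)L_n^{-1}d_n .
\]
Now $d_{n+1}=f(f^T(x'))-f(x')$. Both $f^T(x')$ and $x'$ lie in $B_n$, and their difference is $d_n+v_T-\eps d_n$. By \eqref{lin} and \eqref{contract},
\[
\|d_{n+1}\|_{n+1}\le\big(e^{-2\gamma}+C\sqrt\delta+C|\eps|\big)\|d_n\|_n\le e^{-\gamma}\|d_n\|_n .
\]

For the second part of \eqref{ind}, note that $X_{n+1}(t)-X_n(t)=v_{t-n}$. We sum these revisions using \eqref{revise}. For $t<T$, every forecast for time $t$ made up to time $n+1$ is within $C\delta\omega_t$ of $p_t$. For $t\ge T$, the first forecast is $x_{t-T}+d_{t-T}$, and every forecast made up to time $n+1$ is within $C\delta e^{-\gamma(t-T)}$ of $x_{t-T}$. But $x_{t-T}$ is itself the last forecast for time $t-T$. Summing along $t,t-T,t-2T,\dots$ gives $|X_{n+1}(t)-p_t|\le C\delta\omega_t$. For small $\delta$ this completes the induction.

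We have also shown that $|x_{t+T}-x_t|\le C\delta e^{-\gamma t}$. Hence the limits $p_t^*=\lim_i x_{t+iT}$ exist, and $|x_t-p_t^*|\le C\delta e^{-\gamma t}$. Since $d_n\to0$, they form a periodic orbit of $f$, with $p_t^*\in B_t$. This gives the required estimate.

It remains to exclude shorter periods. Take a finite partition with $\nu$-null boundaries and with entropy $h_0>0$ under $f$. By the Shannon--McMillan--Breiman theorem and Markov's inequality, all $x$ outside a set of measure $o(1)$ have three properties. The itinerary of length $T$ has measure at most $e^{-h_0T+o(T)}$. Its first three quarters have measure at least $e^{-3h_0T/4-o(T)}$. Only $o(T)$ of the first $T$ iterates lie within $1/T$ of the boundaries.

If $(p_t^*)$ has least period below $T$, then it has a period $T'\in[T/4,T/2]$. In that case $|f^j(x)-f^{j-T'}(x)|<1/T$ for $3T/4\le j\le T-\sqrt T$. So the first three quarters of the itinerary determine the rest up to $e^{o(T)}$ choices. The points $x$ with this behavior and the three properties thus have total measure at most $e^{-h_0T/4+o(T)}$.

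Discard these points and the exceptional set. Let $\Omega_T$ be the union of the neighborhoods constructed for the remaining $\hat x$. Then $\nu(\Omega_T)\ge\hat\nu(\Gamma)^2-o(1)$.
\end{proof}

\section{Examples}

\subsection{Nonlinear doubling mapping}
Let
\[
f(x)=2x+\frac{h}{2\pi}\sin2\pi x,\qquad0<|h|<1 .
\]
If all cycles had the same exponent, it would be $\ln2$, because the $2^n$ cylinders of order $n$ fill the circle. The fixed point has multiplier $2+h$, so Theorem~\ref{main} applies.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Slepian process stays below $\alpha$ on $[0,1]$ with probability
\[
F(\alpha)=\Phi(\alpha)^2-\varphi(\alpha)\big(\alpha\Phi(\alpha)+\varphi(\alpha)\big);
\]
see \cite{Sle,She} or \cite[(3.3)]{NZ}. Hence, in Theorem~\ref{main}(c), $\PP(\tau\le T)\to1-F(\alpha)-F(-\alpha)$. For $\eps=e^{-\lambda T}$ this becomes
\[
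\PP(\tau\le T)\to\frac12+\frac1\pi=0.818\ldots
\]
The same number is obtained for every map and every noise density allowed in Theorem~\ref{main}.

\subsection{Logistic mapping}
For a set of parameters $h$ of positive Lebesgue measure, the map $f(x)=hx(1-x)$ has a mixing absolutely continuous invariant measure with a positive exponent \cite{Jak,You}. The exponent equals the entropy, so it is at most $\ln2$. Theorem~\ref{general} therefore applies with $q=2$.

\subsection{H\'enon mapping}
Consider $f(x,y)=(1-ax^2+y,bx)$. For a set of parameters of positive measure, with $a$ near $2$ and $b$ small, it has a mixing Sinai--Ruelle--Bowen measure with one positive and one negative exponent \cite{BY}. Again the positive exponent equals the entropy and is at most $\ln2$. So the search over $\theta=\pm2^k$ finds a $T$-cycle from a fixed positive proportion of the attractor, in the sense of this measure, for every large $T$. For the particular parameter values used in \cite{DIS}, the conclusion is conditional on the existence of such a measure.

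\section{Conclusion}

We have studied when average predictive control reaches the long cycles that it stabilizes. For expanding circle maps with $\lambda_-<\lambda_+$ and noise satisfying (G), convergence is global, and fast capture requires the gain to match the Lyapunov exponent. The logarithm of the gain has to be correct only up to $O(\sqrt T)$, although the stability of any one cycle requires accuracy $O(1)$. The capture time is then of order $T$, with a universal limit law. For the noise-free scheme under the hypotheses of Theorem~\ref{general}, the basins belonging to $O(T)$ gains together have measure bounded below.

Several questions remain. The proof of Theorem~\ref{main} uses the noise to prevent trapping on attractors that are not cycles of $f$, and we do not know whether the limit law holds for $\xi_n\equiv1$. For $s\ne\lambda$ we have proved only a lower bound on the capture time, and we expect the true exponential rate to be the large deviation rate of $T^{-1}\ln(f^T)'$ at $s$. It is also natural to ask whether the limit law extends to the systems of Theorem~\ref{general}.

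\end{document}
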